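# An Inverse Theorem for Functions of Few Variables in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal F$ be a class of functions on $\Omega:=[0,1]^N$ which is invariant under permutations of the variables. Lipschitz functions of a bounded number of unknown coordinates can be recovered from $O(\log N)$ point values, and this paper asks which other classes are as cheap. Fix $0<\eta<1$ and let $N$ be large. Suppose that $\mathcal F$ can be described to accuracy $\epsilon$, in some permutation invariant norm, by $H\le(1-\eta)N$ bits. We prove that every $f\in\mathcal F$ is then within $C(\eta)\epsilon$ of a function which is invariant under the even permutations of all but $\ell<N/2$ variables, where $\binom N\ell\le 2^{(1+\eta)H}$. No smoothness or convexity is assumed. Apart from $\eta$, neither the threshold nor the exponent can be improved. For bounded, uniformly Lipschitz, periodic classes which are also shift invariant, we obtain a characterization: uniform recovery to every fixed accuracy from $O(\log N)$ noisy values is possible if and only if the class can be approximated by functions of boundedly many variables. The proofs rest on a new theorem about bounded powers of sets of permutations of density at least $2^{-(1-\eta)N}$.

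**Keywords** High dimension · Significant variables · Inverse theorem · Metric entropy · Symmetric group

**Mathematics Subject Classification** 41A27 · 41A46 · 41A63 · 20B30

## 1 Introduction

Classical smoothness does not allow us to recover a function of many variables from a moderate number of its values. Methods for high dimensional problems therefore begin with a structural model. In the model of DeVore, Petrova and Wojtaszczyk [7], $f$ is a smooth function of $\ell$ unknown coordinates, or is close to such a function. They showed that the cost of recovery then grows only like $\log N$, or a power of it. Further results for this model and its relatives can be found in [5, 15, 16]. All of these are direct theorems: a structure is assumed and a cost is derived.

This paper studies the inverse problem. We are told only that a model class can be recovered cheaply, and we ask what its members look like. The one thing we keep from [7] is that nothing is known in advance about the roles of the individual variables. That is, the class $\mathcal F$ is *permutation invariant*: together with $f$ it contains

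$$(\pi f)(x):=f(x_{\pi(1)},\dots,x_{\pi(N)}),\qquad \pi\in S_N .$$

We measure cost by the entropy $H_\epsilon(\mathcal F)$, the binary logarithm of the least number of closed balls of radius $\epsilon$ which cover $\mathcal F$. Any algorithm that tolerates errors in its data gives a bound for this quantity.

There is an obvious second source of cheap examples, namely symmetric functions such as the mean or the maximum of the variables. The two sources can be combined into

$$g(x_J,\mu_x),\qquad \mu_x:=\frac1{N-\ell}\sum_{i\notin J}\delta_{x_i},\qquad |J|=\ell. \tag{1.1}$$

These are exactly the functions which are symmetric in the variables outside $J$.

Our main result, Theorem 3.2, says that below $N$ bits there is essentially nothing else. If $N$ is large and $H:=H_\epsilon(\mathcal F)\le(1-\eta)N$, then each $f\in\mathcal F$ is within $C(\eta)\epsilon$ of a function which is invariant under the even permutations of all but $\ell<N/2$ variables, and

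$$\log_2\binom N\ell\le(1+\eta)H. \tag{1.2}$$

The left side of (1.2) is the number of bits needed just to name $\ell$ coordinates. In the uniform norm we can pass from even permutations to the form (1.1) by adding to the error the modulus of continuity of $f$ at scale $3/N$. The theorem is false with $N$ in place of $(1-\eta)N$.

One case is especially easy to state. Consider periodic classes which are bounded, uniformly Lipschitz for the maximum metric, and invariant under both permutations and shifts. Then the symmetric part of (1.1) disappears. Theorem 4.3 shows that $O(\log N)$ noisy values suffice for uniform recovery at every fixed accuracy precisely when, at every fixed accuracy, all members are approximately functions of boundedly many variables. In this setting the model of [7] is the only one with logarithmic cost.

Section 2 collects facts about entropy and about dense subsets of product sets. Section 3 treats a single function whose variables have been relabeled in an unknown way, and Section 4 treats model classes. Both use Theorem 3.1, a statement about sets of permutations which is proved in Section 5.

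The exact form of our problem is classical. Subgroups of small index in $S_N$ contain large alternating groups [8, Sect. 5.2]. Consequently, Boolean functions with polynomially many relabelings are symmetric outside a bounded set of variables; see [3], and [2] for the role of such functions in property testing. In the approximate problem the stabilizer of $f$ is replaced by a set which is not a group. Errors accumulate under multiplication, so only products of bounded length can be used.

The closest earlier result is the analogue of Bogolyubov's lemma due to Keevash and Lifshitz [11]. Using hypercontractivity and representation theory, they find a large alternating group in a bounded power of a set of density $1/K$, in a range of the form $\log K\le N^{c}$ with a fixed $c<1$. In that range their result can be used in the argument of Section 3, and it gives (1.2) with a constant in place of $1+\eta$. Theorem 3.1 reaches the true threshold $K=2^{(1-\eta)N}$ with the sharp exponent, by a different and elementary method. Its proof uses the Sauer lemma for pseudo-cubes of Hanneke, Meng, Moran and Shaeiri [10], the random ordering device of Radhakrishnan [13], and a conjugation argument familiar from infinite symmetric groups [1, 9].

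Our results concern structure. We do not give an algorithm for finding $J$, and we make no attempt to obtain small constants.

## 2 Basic Facts about Entropy and Rich Sets

Throughout, $\|\cdot\|$ is a norm on a permutation invariant space of functions, with $\|\pi f\|=\|f\|$ for all $\pi\in S_N$. Examples are the norms of $C(\Omega)$ and of $L_p(\Omega)$, $1\le p<\infty$. We write $\omega(f,\cdot)$ for the modulus of continuity with respect to the maximum metric. For $V\subset[N]:=\{1,\dots,N\}$, the groups $\mathrm{Sym}(V)$ and $\mathrm{Alt}(V)$ consist of the permutations, respectively the even permutations, which fix every point outside $V$.

We call a class $\mathcal F$ of continuous functions *$(n,\delta,\epsilon)$-recoverable* if there is an algorithm with the following property. It asks for at most $n$ values of $f$, possibly adaptively and at random. For each $f\in\mathcal F$, whenever the answers are accurate to within $\delta$, its output satisfies $\|f-\hat f\|\le\epsilon$ with probability at least $1/2$.

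**Lemma 2.1** *If the members of $\mathcal F$ are bounded by $1$ and $\mathcal F$ is $(n,\delta,\epsilon)$-recoverable, then*
$$H_{2\epsilon}(\mathcal F)\le 1+n\log_2(2+1/\delta).$$

*Proof* Round each answer to the nearest multiple of $2\delta$. Let $f_1,\dots,f_m\in\mathcal F$ have mutual distances greater than $2\epsilon$. For some outcome of its random choices, the algorithm succeeds on at least $m/2$ of them, and these must produce different sequences of answers. Hence $m\le2(2+1/\delta)^n$. The balls of radius $2\epsilon$ about a maximal such family cover $\mathcal F$. □

We turn to product sets. Let $Q$ be a set with $q$ elements and let $1\le r<q$ be an integer. A nonempty set $X\subset Q^I$ is *$r$-rich* if, for every $x\in X$ and $i\in I$, more than $r$ members of $X$ (counting $x$) agree with $x$ outside the coordinate $i$. Such sets are called pseudo-cubes in learning theory; the notion goes back to [6] and, for general $r$, to [4]. Richness is preserved when we permute the coordinates or apply a bijection of $Q$ in each coordinate.

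**Lemma 2.2** *If $r\ge q/2$, then any two $r$-rich subsets of $Q^I$ intersect.*

*Proof* We build a common element one coordinate at a time. Suppose that the values chosen so far extend to a member of each set, and let $i$ be a new coordinate. In each set, more than $q/2$ values at $i$ preserve this property. Some value therefore does so in both. □

We write $Y|_I$ for the set of restrictions to $I$ of the members of $Y$. The next lemma follows from inequality (2.1), which is due to [10]. We include the short polynomial proof.

**Lemma 2.3** *For each $0<\eta<1$ there is $0<\gamma<1/10$ with the following property. If $Y\subset Q^n$ satisfies $|Y|\ge q^n2^{-(1-\eta)n}$, and $r$ is an integer with $q/2\le r\le(1/2+2\gamma)q$, then $Y|_I$ contains an $r$-rich set for some $I\subset[n]$ with $|I|\ge\gamma n$.*

*Proof* Suppose that no $Y|_I$ with $|I|=d$ contains an $r$-rich set. We claim that

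$$|Y|\le\sum_{j<d}\binom nj(q-r)^jr^{n-j}. \tag{2.1}$$

Identify $Q$ with a set of real numbers. The monomials with all exponents less than $q$ span the functions on $Y$. Call an exponent *high* if it is at least $r$.

Fix $I$ with $|I|=d$. Since no subset of $Y|_I$ is $r$-rich, we can list its points as $y^1,y^2,\dots$ and choose $i_t\in I$ so that at most $r-1$ later points agree with $y^t$ outside $i_t$. Let $P_t(y)$ be the indicator that $y$ agrees with $y^t$ on $I\setminus\{i_t\}$, multiplied by the factors $y_{i_t}-y^u_{i_t}$ belonging to those later points $y^u$. Then $P_t(y^t)\ne0$, and $P_t(y^u)=0$ for all $u>t$. So the $P_t$ span the functions on $Y|_I$. Each $P_t$ is a combination of monomials in the variables of $I$ in which the exponent of $y_{i_t}$ is not high.

Now take a monomial with at least $d$ high exponents, and let $I$ index $d$ of them. Expanding its factor in the variables of $I$ in terms of the $P_t$ expresses it, on $Y$, through monomials with fewer high exponents. By induction, the monomials with fewer than $d$ high exponents span all functions on $Y$. Counting them gives (2.1).

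Take $d=\lceil\gamma n\rceil$. Since $q-r\le r$, the right side of (2.1) is at most $q^n\big((1/2+2\gamma)2^{h(\gamma)}\big)^n$, where $h$ is the binary entropy function. For small $\gamma$ this is less than $q^n2^{-(1-\eta)n}$, a contradiction. □

## 3 The Case of One Function

The smallest permutation invariant class containing $f$ is its orbit $\mathcal O(f):=\{\pi f:\pi\in S_N\}$. Its entropy is the cost of not knowing the labels of the variables when everything else about $f$ is known. Our analysis of this cost rests on the following theorem, whose proof is given in Section 5. Here $A^{-1}A:=\{a^{-1}b:a,b\in A\}$.

**Theorem 3.1** *For each $0<\eta<1$ there are $M$ and $N_0$ with the following property. Let $N\ge N_0$, let $1\le K\le2^{(1-\eta)N}$, and let $A\subset S_N$ satisfy $|A|\ge N!/K$. Then there is $J\subset[N]$ such that*

$$|J|<\frac N2,\qquad \binom N{|J|}\le K^{1+\eta},\qquad \mathrm{Alt}([N]\setminus J)\subset(A^{-1}A)^M .$$

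The inverse theorem is obtained by applying this to the permutations which send $f$ into one ball of a cover.

**Theorem 3.2** *Let $0<\eta<1$, let $M,N_0$ be as in Theorem 3.1, and let $N\ge N_0$. Suppose that $H_\epsilon(\mathcal O(f))\le H\le(1-\eta)N$. Then there are a set $J$ of $\ell<N/2$ coordinates and a function $g$, invariant under $\mathrm{Alt}([N]\setminus J)$, such that*

$$\|f-g\|\le2M\epsilon,\qquad\binom N\ell\le2^{(1+\eta)H}. \tag{3.1}$$

*If $f\in C(\Omega)$ and the norm is the uniform norm, there is also a function $\tilde g$, symmetric in all the variables outside $J$, such that*

$$\|f-\tilde g\|_{C(\Omega)}\le2M\epsilon+\omega(f,3/N). \tag{3.2}$$

*Proof* Some ball of radius $\epsilon$ contains $af$ for all $a$ in a set $A$ with $|A|\ge N!\,2^{-H}$. For $a,b\in A$ we have $\|a^{-1}bf-f\|=\|bf-af\|\le2\epsilon$. Also,

$$\|\sigma\tau f-f\|\le\|\tau f-f\|+\|\sigma f-f\|.$$

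Let $J$ be given by Theorem 3.1 with $K=2^H$, and put $V:=[N]\setminus J$. Then

$$\|\sigma f-f\|\le2M\epsilon,\qquad\sigma\in\mathrm{Alt}(V). \tag{3.3}$$

The average $g$ of these functions $\sigma f$ satisfies (3.1).

The function $\tau g$ is the same for all transpositions $\tau\in\mathrm{Sym}(V)$, and $\tilde g:=(g+\tau g)/2$ is invariant under $\mathrm{Sym}(V)$. We may assume $N_0\ge6$. Given $x\in\Omega$, there are distinct $i,j\in V$ with $|x_i-x_j|\le1/(|V|-1)\le3/N$. Taking $\tau=(i\,j)$ gives $|g(x)-\tilde g(x)|\le\omega(g,3/N)\le\omega(f,3/N)$. This proves (3.2). □

In the other direction, a function invariant under $\mathrm{Alt}([N]\setminus J)$ has at most $2N^\ell$ relabelings. If $f$ is within $\epsilon$ of such a function, then $H_\epsilon(\mathcal O(f))\le1+\ell\log_2N$.

To see that Theorem 3.2 is sharp, take $f(x)=\max(x_1,\dots,x_k)$ with $1\le k\le N/2$. Its orbit has $\binom Nk$ elements, so $H=\log_2\binom Nk$ is an entropy bound for every $\epsilon>0$. If $|J|<k$, then the complement of $J$ contains indices $i\le k<j$. Any $g$ invariant under $\mathrm{Alt}([N]\setminus J)$ takes equal values at the unit vectors $e_i$ and $e_j$, and hence $\|f-g\|_{C(\Omega)}\ge1/2$. So $1+\eta$ cannot be replaced by a number less than $1$. The choice $k=N/2$ shows that the conclusion can fail with $H<N$.

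The last term in (3.2) cannot be dropped. An antisymmetric function $f$ has the orbit $\{f,-f\}$, but its distance from the functions invariant under a transposition is $\|f\|$.

## 4 The General Case of a Model Class

### 4.1 Permutation Invariant Classes

A permutation invariant class contains the orbit of each of its members. Thus Theorem 3.2 applies to all of them with $H=H_\epsilon(\mathcal F)$. Together with Lemma 2.1, this gives the following statement about point queries.

**Theorem 4.1** *Let $\mathcal F\subset C(\Omega)$ be a permutation invariant class of functions bounded by $1$, which is $(n,\delta,\epsilon)$-recoverable. Let $0<\eta<1$ and $N\ge N_0(\eta)$, and suppose that*

$$H:=1+n\log_2(2+1/\delta)\le(1-\eta)N.$$

*Then every $f\in\mathcal F$ satisfies the conclusions of Theorem 3.2 with this $H$ and with $2\epsilon$ in place of $\epsilon$.*

For fixed $\delta$ and $N\to\infty$, it follows that

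- $n=o(N)$ forces $\ell=o(N)$;
- $n=O(\log N)$ forces $\ell=O(1)$;
- $n=o(\log N)$ forces $\ell=0$.

The last statement shows that the logarithmic cost in [7] is incurred by every bounded, permutation invariant class, unless all its members are nearly invariant under the whole alternating group.

Some tolerance to errors has to be assumed. Given any continuous $f$, choose $x$ so that the sums $\sum_i i\,x_{\pi(i)}$, $\pi\in S_N$, are distinct. For all but finitely many $t$, a single exact value at $x$ identifies each member of the orbit of $f+t\sum_i i\,x_i$.

Point queries are not the only source of entropy bounds. Suppose that $\mathcal F$ lies within $\epsilon$ of the image of the unit ball of an $n$-dimensional normed space under a $\Lambda$-Lipschitz map, as in the definition of Lipschitz widths [12]. Then $H_{2\epsilon}(\mathcal F)\le n\log_2(1+2\Lambda/\epsilon)$, and Theorem 3.2 applies in the same way.

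### 4.2 Shift Invariant Classes

We now consider periodic functions, defined on $\mathbb T^N$ with $\mathbb T:=\mathbb R/\mathbb Z$, and we use the uniform norm. Lemma 2.1 and (3.3) hold in this setting with the same proofs.

**Theorem 4.2** *There are absolute constants $C$ and $N_1$ with the following property. Let $N\ge N_1$, let $\mathcal F\subset C(\mathbb T^N)$ be invariant under permutations and shifts, and suppose that $H:=H_\epsilon(\mathcal F)\le N/4$. Then for every $f\in\mathcal F$ there is a set $J$ of $\ell<N/2$ coordinates, with $\binom N\ell\le2^{3H/2}$, such that*

(i) *$f$ is within $C\epsilon$ of a function of $x_J$ and $x_1+\dots+x_N$;*

(ii) *$f$ is within $C\epsilon+\omega(f,1/N)$ of a function of $x_J$ alone.*

*Proof* Take $J$ and $V=[N]\setminus J$ from the proof of Theorem 3.2 with $\eta=1/2$. On the group generated by shifts and permutations, $d(\sigma):=\|\sigma f-f\|$ is subadditive and unchanged by inversion. We identify a vector with the corresponding shift, and we extend vectors indexed by subsets of $[N]$ by zero.

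Let $q$ be even and $Q:=q^{-1}\mathbb Z/\mathbb Z$. There is a set $Y\subset Q^V$ of shifts which all send $f$ into one ball of radius $\epsilon$, with

$$|Y|\ge q^{|V|}2^{-N/4}\ge q^{|V|}2^{-|V|/2}.$$

Lemma 2.3 gives $I\subset V$ with $|I|\ge\gamma N/2$ and a $(q/2)$-rich set $X\subset Y|_I$, where $\gamma$ is absolute. For any $u\in Q^I$, the sets $X$ and $X+u$ intersect by Lemma 2.2. Hence there is $z\in Y-Y$ with $z|_I=u$, and it satisfies $d(z)\le2\epsilon$.

Let $\sigma$ be a cycle of odd length on a set $I'\subset I$ with $|I'|\ge|I|-1$. The shift $z-z\circ\sigma$ is a commutator of $z$ and $\sigma^{\pm1}$, so (3.3) gives $d(z-z\circ\sigma)\le C\epsilon$. This vector is supported in $I'$ and depends only on $u$. Taking partial sums along the cycle, we see that every vector in $Q^{I'}$ with sum zero arises in this way.

Conjugation by $\mathrm{Alt}(V)$ extends the bound to all vectors in $Q^V$ with sum zero and at most $|I'|-2$ nonzero entries. Any vector in $Q^V$ with sum zero is a sum of boundedly many of these: split $V$ into pieces of size at most $|I'|-3$, and balance each piece at one fixed coordinate.

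The constants do not depend on $q$. By continuity, $d\le C\epsilon$ on the whole group $Z$ of vectors in $\mathbb T^V$ with sum zero. Averaging $f$ over $Z$ gives (i). Every vector in $\mathbb T^V$ is within $1/(2|V|)\le1/N$ of $Z$ in the maximum metric. Averaging over $\mathbb T^V$ therefore gives (ii). □

We can now characterize the classes of logarithmic cost. The direct half of the next theorem is of the kind proved in [7, 16], and we include a short argument for it.

**Theorem 4.3** *For each $N\ge2$, let $\mathcal F_N\subset C(\mathbb T^N)$ be invariant under permutations and shifts. Assume that its members satisfy $|f|\le1$ and $\omega(f,t)\le t$. Then the following are equivalent in the uniform norm.*

(i) *For every $\epsilon>0$ there are $\delta,c>0$ such that each $\mathcal F_N$ is $(n,\delta,\epsilon)$-recoverable with $n\le c\log N$.*

(ii) *For every $\epsilon>0$ there is $\ell$ such that each member of each $\mathcal F_N$ is within $\epsilon$ of a function of at most $\ell$ coordinates.*

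*When these hold, the algorithms in* (i) *can be taken deterministic and nonadaptive.*

*Proof* Assume (i). By Lemma 2.1, $H_{2\epsilon}(\mathcal F_N)\le c'\log_2N$. For large $N$, Theorem 4.2(ii) approximates each $f\in\mathcal F_N$ to within $2C\epsilon+1/N$ by a function of $\ell<N/2$ variables, with $\binom N\ell\le N^{3c'/2}$. This bounds $\ell$ independently of $N$. For the finitely many remaining $N$ we use all the variables. Since $\epsilon$ is arbitrary, (ii) follows.

Assume (ii), and put $L:=\lceil1/\epsilon\rceil$. Choose $n>2\ell L^{2\ell}\ln(NL)$ independent uniform points of the grid with spacing $1/L$. By a union bound, with positive probability their projections onto any set of at most $2\ell$ coordinates fill the grid. Fix such points, take $\delta=\epsilon$, and output any $\hat f\in\mathcal F_N$ which matches the data to within $\epsilon$.

Given $x$, there is a sample point $y$ within $1/L$ of $x$ in all the coordinates which (ii) assigns to $f$ or to $\hat f$. Each of the two functions changes by at most $2\epsilon+1/L$ between $x$ and $y$. Since $|f(y)-\hat f(y)|\le2\epsilon$, we obtain $\|f-\hat f\|\le8\epsilon$. □

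## 5 Constructing the Exceptional Set

It remains to prove Theorem 3.1. Throughout this section, constants depend only on $\eta$, and $N$ is large in terms of $\eta$.

Put $B:=A^{-1}A$. This set contains the identity and is closed under inversion. We call $V\subset[N]$ *$M$-free* if $\mathrm{Alt}(V)\subset B^M$. If $V$ is $M$-free and $g\in B$, then $g(V)$ is $(M+2)$-free. We shall find a free set of size proportional to $N$, enlarge it beyond $N/2$, and then shrink its complement to the required size.

### 5.1 A Dense Projection

We regard $A$ as a subset of $[N]^N$. Its density there is too small for Lemma 2.3, because $S_N$ itself has density about $e^{-N}$. Most of this loss disappears on a suitable small set of coordinates. The proof uses a random ordering, as in [13].

**Lemma 5.1** *There is $T\subset[N]$ of size $n:=\lceil\eta N/4\rceil$ such that $A|_T$ has at least $N^n2^{-(1-\eta/2)n}$ elements.*

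*Proof* Let $\pi$ be uniformly distributed on $A$, and let $i_1,\dots,i_N$ be an independent uniform ordering of $[N]$. For $0\le j<N$, let $h_j$ be the conditional Shannon entropy, with natural logarithms, of $\pi(i_{j+1})$ given the ordering and $\pi(i_1),\dots,\pi(i_j)$. Conditioning and symmetry give $\ln N\ge h_0\ge h_1\ge\cdots$. The chain rule gives

$$\sum_{j<N}h_j=\ln|A|\ge N\ln N-N-(1-\eta)N\ln2. \tag{5.1}$$

Since $n\le N/2$, it follows that $h_n\ge\ln N-4$.

Fix $j\ge n$ and put $i:=i_{j+1}$. Let $p$ be the conditional distribution of $\pi(i)$ given the ordering and $\pi(i_1),\dots,\pi(i_n)$. It depends on the ordering only through $i_1,\dots,i_n,i$, and its mean entropy is $h_n$. A distribution $p$ on $[N]$ has entropy at most $\ln2+(1-\max p)\ln N$. Hence

$$\mathbb E\max p\le5/\ln N .$$

Let $R:=[N]\setminus\{\pi(i_1),\dots,\pi(i_j)\}$. The normalized restriction of $p$ to $R$ is determined by the data on which $h_j$ is conditioned. Gibbs' inequality and Jensen's inequality therefore give

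$$h_j\le\mathbb E\Big[-\ln\frac{p(\pi(i))}{p(R)}\Big]\le h_n+\ln\mathbb E\,p(R).$$

Condition on $\pi,i_1,\dots,i_n,i$. Each $v\ne\pi(i)$ with $p(v)>0$ then lies in $R$ with probability $(N-j-1)/(N-n-1)$. Thus

$$\mathbb E\,p(R)\le\frac5{\ln N}+\frac{N-j}{N-n}.$$

Let $\bar h:=n^{-1}\sum_{j<n}h_j$, so that $\bar h\ge h_n$. Summing over $j$ and using $\int_0^1\ln t\,dt=-1$, we obtain

$$\ln|A|\le N\bar h+\sum_{u=1}^{N-n}\ln\Big(\frac5{\ln N}+\frac u{N-n}\Big)=N\bar h-(N-n)+o(N).$$

Comparison with (5.1) yields

$$\bar h\ge\ln N-(1-\eta)\ln2-\eta/4-o(1)\ge\ln N-(1-\eta/2)\ln2 .$$

Finally, $n\bar h$ is the average entropy of $\pi|_T$ over the sets $T$ of size $n$. So some $A|_T$ has at least $e^{n\bar h}$ elements. □

Apply Lemma 2.3 to $A|_T$, with $\eta/2$ in place of $\eta$ and $r:=\lceil(1/2+\gamma)N\rceil$. We obtain

$$I\subset[N],\qquad|I|\ge\gamma\eta N/4,\qquad\text{and an $r$-rich set }X\subset A|_I .$$

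Choose $a_0\in A$ with $a_0|_I\in X$. Replacing $A$ and $X$ by $a_0^{-1}A$ and $a_0^{-1}X$ does not change $B$ and preserves richness. So we may assume that $A\subset B$ and that $X$ contains the identity map of $I$.

### 5.2 A First Free Set

**Lemma 5.2** *The set $I$ is $60$-free.*

*Proof* Let $\tau\in\mathrm{Sym}(I)$. The sets $X$ and $\{x\circ\tau:x\in X\}$ are both $r$-rich, so they intersect by Lemma 2.2. Thus there are $a,b\in A$ with $a=b\circ\tau$ on $I$. The element $g:=b^{-1}a$ of $B$ agrees with $\tau$ on $I$. We have no control of $g$ outside $I$, but for $s\in\mathrm{Sym}(I)$ the conjugate $gsg^{-1}$ depends only on $g|_I$. Consequently,

$$\tau s\tau^{-1}\in B^3\qquad\text{for all }s\in B\cap\mathrm{Sym}(I),\ \tau\in\mathrm{Sym}(I). \tag{5.2}$$

Some left coset of $\mathrm{Sym}(I)$ contains at least $|I|!/K$ members of $A$. Hence $|B\cap\mathrm{Sym}(I)|\ge|I|!\,2^{-N}$. The number of permutations of $I$ which move at most $|I|/2$ points is at most $2^{|I|}\lfloor|I|/2\rfloor!$. This is smaller than $|I|!\,2^{-N}$, since $|I|\ge\gamma\eta N/4$. So some $s\in B\cap\mathrm{Sym}(I)$ moves more than $|I|/2$ points.

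Taking alternate points on each cycle of $s$, we find $U\subset I$ with $|U|\ge|I|/6$ and $U\cap s(U)=\emptyset$. If $\rho$ is a product of $m$ disjoint transpositions in $U$, then

$$(s\rho s^{-1})\rho=s\cdot(\rho s^{-1}\rho)$$

is a product of $2m$ disjoint transpositions. By (5.2), all its conjugates under $\mathrm{Sym}(I)$ lie in $B^6$. Thus $B^6$ contains every product of an even number, at most $|I|/6$, of disjoint transpositions in $I$. Every even involution of $I$ is a product of at most four of these, and so it lies in $B^{24}$.

Every element of $\mathrm{Alt}(I)$ is a product of two involutions of equal parity, the identity being allowed. If both are odd, we write it as $\iota_1t_1t_2\iota_2$, where $\iota_1,\iota_2$ are even involutions and $t_1,t_2$ are transpositions. For a transposition $t$ in $I$ disjoint from $t_1$ and $t_2$, we have $t_1t_2=(t_1t)(tt_2)\in B^{12}$. In either case the element lies in $B^{60}$. □

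### 5.3 Enlarging a Free Set

Free sets with a large overlap can be merged.

**Lemma 5.3** *If $V$ and $V'$ are $M$-free and $|V\cap V'|\ge\beta N\ge10$, then $V\cup V'$ is $\lceil15M/\beta\rceil$-free.*

*Proof* Put $u:=|V\cap V'|$. An element of $\mathrm{Alt}(V\cup V')$ is a product of an even number, at most $N$, of transpositions in $V\cup V'$. Group consecutive factors into blocks of $2\lfloor(u-2)/4\rfloor\ge u/4$, the last block possibly shorter. This gives at most $5/\beta$ even permutations, each moving at most $u-2$ points.

Let $\sigma$ be one of them, with support $Z$. Since $\mathrm{Alt}(V')$ is $(|V'|-2)$-transitive, some $g\in\mathrm{Alt}(V')$ maps $Z\cap V'$ into $V\cap V'$. Then $g\sigma g^{-1}\in\mathrm{Alt}(V)$, and so $\sigma\in B^{3M}$. □

**Lemma 5.4** *There is an $M_1$-free set with more than $(1/2+\gamma)N$ elements, where $M_1$ depends only on $\eta$.*

*Proof* Suppose that $V\supset I$ is $M$-free, with $M\ge62$ and $|V|\le r$. Start from the identity map in $X$. By richness, we can change any one coordinate to a value outside $V$ while staying in $X$. Do this for $\lfloor|I|/2\rfloor$ coordinates in turn.

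The resulting $x\in X$ is the restriction of a member of $A\subset B$. So $x(I)$ is $62$-free by Lemma 5.2. It has $\lceil|I|/2\rceil$ points in $V$ and $\lfloor|I|/2\rfloor$ points outside $V$. By Lemma 5.3, $V\cup x(I)$ is $CM$-free. Starting with $V=I$, we reach $|V|>r$ after a bounded number of such steps. □

### 5.4 Shrinking the Complement

We use the theorem of Ray-Chaudhuri and Wilson [14]: if $s\le t\le N/2$, and the intersections of distinct members of a family of $t$-subsets of $[N]$ have at most $s$ different sizes, then the family has at most $\binom Ns$ members.

*Proof of Theorem 3.1* Let $J_1$ be the complement of the set in Lemma 5.4. Given $J_j$, choose $a,b\in A$ for which $|a(J_j)\cap b(J_j)|$ is smallest, and put

$$J_{j+1}:=J_j\cap a^{-1}b(J_j).$$

Write $t_j:=|J_j|$, so that $(1/2-\gamma)N\ge t_1\ge t_2\ge\cdots$. The complement of $J_{j+1}$ is the union of the complement of $J_j$ and its image under $a^{-1}b\in B$. These two sets share at least $2\gamma N$ points. By Lemma 5.3 and induction, $[N]\setminus J_j$ is $M_j$-free, where $M_j$ depends only on $j$ and $\eta$.

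It remains to find $j$, bounded in terms of $\eta$, with $\binom N{t_j}\le K^{1+\eta}$. If any of the boundedly many $t_j$ considered below is zero, there is nothing to prove.

The family $\{a(J_j):a\in A\}$ has at least $\binom N{t_j}/K$ members. The intersections of distinct members have sizes between $t_{j+1}$ and $t_j-1$. Therefore

$$\binom N{t_j}\le K\binom N{t_j-t_{j+1}}. \tag{5.3}$$

The quotient of the two binomial coefficients is at least $((N-t_j)/t_j)^{t_{j+1}}$. For $t\le(1/2-\gamma)N$ we have $\ln((N-t)/t)\ge c\ln(eN/t)$ with $c=c(\gamma)>0$. Hence

$$t_{j+1}\ln(eN/t_j)\le C\ln K. \tag{5.4}$$

Let $\psi(t):=t\ln(eN/t)$, with $\psi(0):=0$. This function increases on $[0,N]$, and $\binom Nt\le e^{\psi(t)}$. From (5.4) we get $t_2\le C\ln K$, and then

$$\psi(t_3)=t_3\ln(eN/t_2)+t_3\ln(t_2/t_3)\le C\ln K+t_2\le2C\ln K .$$

Fix an integer $m$ with $2C(1+\ln m)/m\le\eta$. For some $j$ with $3\le j\le m+2$ we have $t_j-t_{j+1}\le t_3/m$. For this $j$,

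$$\ln\binom N{t_j-t_{j+1}}\le\psi(t_3/m)\le\frac{1+\ln m}m\,\psi(t_3)\le\eta\ln K .$$

By (5.3), the set $J:=J_j$ has all the required properties. □

No orbit has entropy greater than $\log_2N!$, so Theorem 3.2 leaves open only the range from about $N$ to $N\log_2N$ bits. In that range there are new examples, namely functions which are symmetric within each of several large groups of variables. We do not know whether these account for all orbits of small entropy, with an error factor independent of $N$.

## References

1. Bergman, G.M.: Generating infinite symmetric groups. Bull. Lond. Math. Soc. **38**, 429–440 (2006)
2. Blais, E., Weinstein, A., Yoshida, Y.: Partially symmetric functions are efficiently isomorphism testable. SIAM J. Comput. **44**, 411–432 (2015)
3. Chakraborty, S., Fischer, E., García-Soriano, D., Matsliah, A.: Junto-symmetric functions, hypergraph isomorphism, and crunching. In: Proc. 27th IEEE Conference on Computational Complexity (2012)
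4. Charikar, M., Pabbaraju, C.: A characterization of list learnability. In: Proc. 55th ACM Symposium on Theory of Computing (2023)
5. Cohen, A., Daubechies, I., DeVore, R., Kerkyacharian, G., Picard, D.: Capturing ridge functions in high dimensions from point queries. Constr. Approx. **35**, 225–243 (2012)
6. Daniely, A., Shalev-Shwartz, S.: Optimal learners for multiclass problems. In: Proc. 27th Conference on Learning Theory (2014)
7. DeVore, R., Petrova, G., Wojtaszczyk, P.: Approximation of functions of few variables in high dimensions. Constr. Approx. **33**, 125–143 (2011)
8. Dixon, J.D., Mortimer, B.: Permutation Groups. Springer, New York (1996)
9. Dixon, J.D., Neumann, P.M., Thomas, S.: Subgroups of small index in infinite symmetric groups. Bull. Lond. Math. Soc. **18**, 580–586 (1986)
10. Hanneke, S., Meng, Q., Moran, S., Shaeiri, A.: An optimal Sauer lemma over $k$-ary alphabets. Preprint (2026)
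11. Keevash, P., Lifshitz, N.: Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030 (2023)
12. Petrova, G., Wojtaszczyk, P.: Lipschitz widths. Constr. Approx. **57**, 759–805 (2023)
13. Radhakrishnan, J.: An entropy proof of Bregman's theorem. J. Combin. Theory Ser. A **77**, 161–164 (1997)
14. Ray-Chaudhuri, D.K., Wilson, R.M.: On $t$-designs. Osaka J. Math. **12**, 737–744 (1975)
15. Tyagi, H., Vybíral, J.: Learning general sparse additive models from point queries in high dimensions. arXiv:1801.08499 (2018)
16. Wojtaszczyk, P.: Complexity of approximation of functions of few variables in high dimensions. J. Complexity **27**, 141–150 (2011)
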